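# Conservative superquantile tracking: the least measure of risk and a sharp safety margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superquantile regression may underestimate a conditional superquantile by an arbitrary amount. We ask whether some other measure of error always errs on the safe side, and at what price. We construct such measures for square-integrable losses, with no model for the noise. Their guarantee holds under every reweighting of the explanatory vector whose density lies in the regression class, and pointwise when that class is unrestricted. Among law-invariant regular measures of risk used to constrain the residual, there is a least one with this guarantee, the second-moment coherent measure of risk. More generally, the higher-moment measure of order $p+1$ is the least that controls the conditional measure of order $p\ge1$. We also construct a conservative measure of error whose lowest statistic exceeds the superquantile by exactly the gap between the quantile and the lower superquantile. At every probability level, no finite, law-invariant, regular measure of error is conservative with a smaller multiple of this margin.

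**Keywords:** Generalized regression; Superquantiles; Superquantile tracking; Conservative surrogates; Higher-moment risk measures; Buffered failure probability

## 1. Introduction

An engineer who selects a design $x$ may be required to keep the $\alpha$-superquantile $\bar q_\alpha(Y(x))$ of a loss below zero, which bounds the buffered failure probability. Here $Y(x)$ denotes the loss $Y$ given that an explanatory random vector $X$ equals $x$. When a fitted function $f$ replaces the unknown superquantile, the two kinds of mistake have different consequences. Overestimation wastes resources, while underestimation certifies an unsafe design.

Rockafellar, Royset, and Miranda (2014) obtain $f$ by minimizing a measure of error of $Y-f(X)$ whose statistic is the superquantile. They caution that $f$ need not track $\bar q_\alpha(Y(x))$. In their first example, the large-sample fit gives about $1.725$ at $x=(0,1)$, where the true value is $1.755$. Li, Zhang, and He (2026) show that a discrepancy can persist at the population level. Since superquantiles are neither elicitable (Gneiting, 2011) nor amenable to multicalibration on their own (Noarov & Roth, 2023), consistent methods bring in a quantile model (Dimitriadis & Bayer, 2019) or preliminary nonparametric estimates (Li et al., 2026).

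Other studies seek conservative surrogates. Rockafellar and Royset (2015) and Jakeman, Kouri, and Huerta (2022) calibrate the intercept so that the risk of $f(X)$ bounds that of $Y$. This bound refers to the distribution of $X$ used in the fit, and selecting a design changes that distribution. Robust optimization over $\chi^2$-balls protects subpopulations, but with a radius that grows as they become rare (Hashimoto, Srivastava, Namkoong, & Liang, 2018).

For quantiles and expected losses, optimality conditions can be read as guarantees under reweighting (Gibbs, Cherian, & Candès, 2025; Angelopoulos, 2026). We borrow this device. It applies to superquantiles if one fixes the threshold in their minimization formula, as Yeh et al. (2025) do for marginal risk control. A fixed threshold, however, imposes an arbitrary scale and overestimates even a constant loss.

We therefore ask: *is there a measure of error whose regression functions never underestimate the conditional superquantile, and how cautious must it be?* The main contributions are two answers, each sharp at every $\alpha\in(0,1)$.

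First, suppose that $E[f(X)]$ is minimized subject to $\mathcal R(Y-f(X))\le0$. The fit is conservative, in the sense of Definition 1 below, for
$$\mathcal R(Z)=\min_t\Big\{t+\sqrt{E[(Z-t)_+^2]/(1-\alpha)}\Big\}.$$
Every law-invariant regular measure of risk with this property is at least as large, even if the property is required only for binary $X$. The functional is due to Krokhmal (2007). Its conditional guarantee and its minimality appear to be new.

Second, a conservative measure of error can have a safety margin that does not involve the upper tail at all. The margin is the $\alpha$-quantile minus the average of the quantiles below it. Among finite, law-invariant, regular measures of error, it cannot be reduced by any constant factor.

All guarantees concern the distribution used in the regression problem and its reweightings. We make no out-of-sample claims.

Section 2 defines conservativeness and shows that superquantile regression lacks it. Section 3 identifies the least measure of risk. Section 4 treats general measures of error. Section 5 discusses computations and examples.

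## 2. Superquantiles, errors, and conservativeness

### 2.1. Definitions

We fix $\alpha\in(0,1)$ and an atomless probability space, and write $z_+=\max\{z,0\}$ and $\sigma$ for standard deviation. With $q_u(Y)$ the lowest $u$-quantile, let
$$\bar q_\alpha(Y):=\frac1{1-\alpha}\int_\alpha^1q_u(Y)\,du,\qquad \underline q_\alpha(Y):=\frac1\alpha\int_0^\alpha q_u(Y)\,du .$$
For $p\in[1,\infty)$, the *higher-moment measure of risk* (Krokhmal, 2007; Pinelis, 2014) is
$$\rho_p(Y):=\min_{t\in\mathbb R}\big\{t+(1-\alpha)^{-1/p}\|(Y-t)_+\|_p\big\}.\tag{1}$$
In particular, $\rho_1=\bar q_\alpha$ (Rockafellar & Uryasev, 2000).

A *density* is a nonnegative random variable with mean one. For a density $H$, a superscript $H$ indicates evaluation under the corresponding probability measure. For $Y\in\mathcal L^{p+1}$, one has (Dentcheva, Penev, & Ruszczyński, 2010)
$$\rho_{p+1}(Y)=\sup\big\{E[GY]\ \big|\ G\text{ a density},\ E[G^{1+1/p}]\le(1-\alpha)^{-1/p}\big\}.\tag{2}$$
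We work in $\mathcal L^{p+1}$, which is $\mathcal L^2$ in the superquantile case. **All measures of error and risk are assumed law invariant.**

A *regular measure of error* is a closed convex functional $\mathcal E$, with values in $[0,\infty]$, that vanishes exactly at $0$. Its deviation and statistic are
$$\mathcal D(Z):=\min_C\mathcal E(Z-C),\qquad \mathcal S(Z):=\operatorname*{argmin}_C\mathcal E(Z-C).$$
A *regular measure of risk* is a closed convex functional $\mathcal R$, possibly taking the value $\infty$, with $\mathcal R(0)=0$, $\mathcal R(Z+C)=\mathcal R(Z)+C$ for constants $C$, and $\mathcal R(Z)>E[Z]$ for nonconstant $Z$. See Rockafellar and Uryasev (2013) and Grechuk, Malandii, Rockafellar, and Uryasev (2026).

We need two standard facts. For nondecreasing $\varphi\in L^2(0,1)$, the Hardy–Littlewood inequality states that
$$\int_0^1\varphi(u)q_u(Z)\,du=\max\big\{E[\varphi(U)Z]\ \big|\ U\text{ uniform on }(0,1)\big\},\tag{3}$$
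with the maximum attained exactly when $\varphi(U)$ and $Z$ are comonotone. Moreover, if $\mathcal D$ is closed, convex, and law invariant and $G$ takes finitely many values, then
$$\mathcal D(E[Z|G])\le\mathcal D(Z).\tag{4}$$
Indeed, $E[Z|G]$ is the limit in norm of averages of copies of $Z$ that are independent and identically distributed given $G$.

### 2.2. Conservative regression

Let $Y\in\mathcal L^{p+1}$. Let $\mathcal F$ be a linear space of Borel functions that contains the constants and has $f(X)\in\mathcal L^{p+1}$ for all $f\in\mathcal F$. A *regression function* is a solution, with finite value, of
$$P:\quad\min_{f\in\mathcal F}\ \mathcal E(Z_f),\qquad Z_f:=Y-f(X).$$
Minimizing first over the intercept shows that
$$f\text{ solves }P\iff f\text{ minimizes }\mathcal D(Z_f)\text{ and }0\in\mathcal S(Z_f).\tag{5}$$
A solution exists if $\mathcal E$ is finite and $\mathcal F$ is finite-dimensional. In that case $\mathcal E$ is continuous and coercive on $\{f(X)\mid f\in\mathcal F\}$, and $\mathcal E(Z_f)\ge2\mathcal E(-f(X)/2)-\mathcal E(-Y)$.

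A *weight* is a density of the form $W=w(X)$ with $w\in\mathcal F$.

**Definition 1.** A measure of error is *conservative for $\rho_p$* if
$$\rho_p^W(Z_f)\le0$$
for every $(X,Y,\mathcal F)$, every regression function $f$, and every weight $W$. It is *conservative on two groups* if every regression function satisfies $f(x)\ge\rho_p(Y(x))$ at each $x$ of positive probability, whenever $X$ takes at most two values and $\mathcal F$ consists of all functions. When $\rho_p$ is not mentioned, we mean $\bar q_\alpha$.

The first property implies the second. We prove the first for our constructions and assume only the second in our lower bounds.

By subadditivity, a conservative fit satisfies $\rho_p^W(Y)\le\rho_p^W(f(X))$, so the surrogate remains safe when the distribution of $X$ is changed by $W$. Normalized indicators of overlapping groups are weights if they lie in $\mathcal F$, and so are normalized B-splines. For a restricted class, no pointwise bound is asserted.

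**Lemma 1.** *Suppose that some $t\le0$ satisfies*
$$E[W(Z_f-t)_+^p]\le(1-\alpha)|t|^p\quad\text{for every weight }W.\tag{6}$$
*Then $\rho_p^W(Z_f)\le0$ for every weight. If $\mathcal F$ contains all bounded Borel functions, then also $f(x)\ge\rho_p(Y(x))$ for almost every $x$.*

**Proof.** For the first claim, insert $t$ in (1). For the second, indicator weights give $E[(Z_f-t)_+^p|X]\le(1-\alpha)|t|^p$ almost surely, and we insert $f(x)+t$ in (1). $\square$

Each construction below satisfies (6), so both conclusions apply to it.

### 2.3. Superquantile regression is not conservative

Superquantile regression at level $\beta$ has statistic $\bar q_\beta$ and deviation
$$\bar{\mathcal D}_\beta(Z)=\frac1{1-\beta}\int_\beta^1\bar q_u(Z)\,du-E[Z].$$

**Proposition 1.** *For every $\beta\in(0,1)$, there is a $Y$ with finite moments of all orders and the following property. For every $K$, there is a binary $X$ such that the unique superquantile regression function is the constant $\bar q_\beta(Y)$, while $\bar q_\alpha(Y(1))\ge E[Y(1)]\ge K$.*

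**Proof.** Let $\varphi(u)=(1-\beta)^{-1}\big(\log\frac{1-\beta}{1-u}\big)_+$. By Fubini's theorem, $\int\varphi=1$ and $\bar{\mathcal D}_\beta(Z)=\int_0^1(\varphi(u)-1)q_u(Z)\,du$. Take $U$ uniform, $Q=\varphi(U)$, and $Y=Q^2$.

For small $\epsilon>0$, the number $a=\int_{1-\epsilon}^1(\varphi-1)$ lies in $(0,\beta)$. Let $X$ be the indicator of $\{U<a\}\cup\{U>1-\epsilon\}$. Then $E[(Q-1)X]=0$, and (3) gives
$$\bar{\mathcal D}_\beta(Y-CX)\ge E[(Q-1)(Y-CX)]=\bar{\mathcal D}_\beta(Y).$$
The inequality is strict for $C\ne0$. If $C>0$, comonotonicity fails across $U=1-\epsilon$. If $C<0$, it fails between $\{U<a\}$ and values of $U$ just above $\beta$. Thus (5) identifies the regression function. Finally,
$$E[Y(1)]=E[Q^2X]/E[QX]\ge\varphi(1-\epsilon),$$
which tends to $\infty$ as $\epsilon\downarrow0$. $\square$

The residual in this example does not depend on $K$. Hence neither a higher level nor any intercept correction computed from the residual distribution makes the method conservative.

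Errors of the form $E[e(Z)]$, with $e$ finite, convex, nonnegative, and zero only at $0$, fail as well. Let $Y$ equal $-1,0,1$ with probabilities $\alpha,1-\alpha-\epsilon,\epsilon$. For small $\epsilon$, the function $C\mapsto E[e(Y-C)]$ has a positive right derivative at $0$. Its minimizers are then nonpositive, although $\bar q_\alpha(Y)>0$.

## 3. Regression under a risk constraint

### 3.1. Regression problem

A regular measure of risk $\mathcal R$ defines the regular measure of error
$$\mathcal E_{\mathcal R}(Z):=\mathcal R(Z)-E[Z]+|\mathcal R(Z)|,$$
whose deviation is $\mathcal R-E$ and whose statistic is $\mathcal R$. By (5), its regression problem is equivalent to
$$P_{\mathcal R}:\quad\min_{f\in\mathcal F}\ E[f(X)]\quad\text{subject to}\quad\mathcal R(Z_f)\le0.$$
For affine $\mathcal F$, the optimal value is the residual risk of Rockafellar and Royset (2015).

**Theorem 1** (Conservativeness). *For $p\in[1,\infty)$ and $\mathcal R=\rho_{p+1}$, the error $\mathcal E_{\mathcal R}$ is conservative for $\rho_p$.*

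**Proof.** Let $f$ be a regression function and $k=(1-\alpha)^{-1/(p+1)}$. Let $t$ attain the minimum that defines $\rho_{p+1}(Z_f)=0$, and put $V=(Z_f-t)_+$. Then $t=-k\|V\|_{p+1}\le0$. If $V=0$, then (6) is trivial.

Otherwise, for any weight $W$ and $\tau\in\mathbb R$,
$$\mathcal D(Z_f)\le\mathcal D(Z_f-\tau W)\le t+k\|(Z_f-t-\tau W)_+\|_{p+1}-E[Z_f]+\tau,$$
with equality at $\tau=0$. The right-hand side is differentiable there, so its derivative vanishes. This gives
$$E[WV^p]=k^{-1}\|V\|_{p+1}^p=k^{-p-1}|t|^p=(1-\alpha)|t|^p,$$
and Lemma 1 applies. $\square$

The guarantee thus comes from the optimality of $f$, which equalizes the moment of the excess across all weights. This is why it does not deteriorate for rare groups.

### 3.2. The least measure of risk

**Theorem 2** (Minimality). *Let $p\in[1,\infty)$ and let $\mathcal R$ be a law-invariant regular measure of risk on $\mathcal L^{p+1}$. If $\mathcal E_{\mathcal R}$ is conservative for $\rho_p$ on two groups, then*
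$$\mathcal R(Y)\ge\rho_{p+1}(Y)\quad\text{for every }Y\in\mathcal L^{p+1}.$$

The theorem does not assume that $\mathcal R$ is monotone, positively homogeneous, or finite.

**Proof.** Let $\mathcal D=\mathcal R-E$ and suppose that $\mathcal R(Y)<\infty$. Consider densities $G$ that take finitely many values, vanish with positive probability, and satisfy
$$N:=E[G^{1+1/p}]\le(1-\alpha)^{-1/p}.$$
These are dense, in $\mathcal L^{1+1/p}$, in the set appearing in (2). To see this, mix a given density with the constant $1$ to make the constraint strict, discretize it, set it to zero on a small event, and renormalize. It therefore suffices to show that $\mathcal R(Y)\ge E[GY]$ for each such $G$.

*Step 1: an extremal loss.* Put $c=E[(G-1)Y]$ and
$$\mathcal H=\{Z'\in\mathcal L^{p+1}\mid E[(G-1)Z']=c\}.$$
On the finite-dimensional space of mean-zero functions of $G$, the functional $\mathcal D$ is closed, convex, and positive except at zero. Its level sets there are therefore compact. The map $Z'\mapsto E[Z'|G]-E[Z']$ sends $\mathcal H$ into its intersection with this space, and by (4) it does not increase $\mathcal D$. Consequently, some mean-zero function $Z$ of $G$ minimizes $\mathcal D$ over all of $\mathcal H$.

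*Step 2: a group that the regression does not detect.* By Jensen's inequality, $E[G^{1/p}]\le1\le N$. Hence there is a $b\ge0$ for which
$$H=G^{1/p}/N+b\,1_{\{G=0\}}$$
is a density. It satisfies $E[GH]=1$. For small $\gamma>0$, there is a binary $X$ with $\operatorname{Prob}(X=1|G)=\gamma H$. Then $E[(G-1)X]=0$, so $Z-f(X)\in\mathcal H$ for every $f$.

By Step 1 and (5), the constant $\mathcal R(Z)$ is a regression function of $Z$ on $X$. The distribution of $Z$ given $X=1$ is its distribution under $H$. Conservativeness therefore gives
$$\mathcal R(Z)\ge\rho_p^H(Z).$$

*Step 3: the risk of that group.* For any $t$, with $V=(Z-t)_+$,
$$E[GZ]-t\le E[GV]\le\big(E[G^{1/p}V^p]\big)^{1/p}N^{1-1/p}\le N\big(E[HV^p]\big)^{1/p}.$$
The middle step is Hölder's inequality for the factorization $G=G^{1/p^2}G^{1-1/p^2}$, and is an identity when $p=1$. Since $N\le(1-\alpha)^{-1/p}$, formula (1) yields $\rho_p^H(Z)\ge E[GZ]=c$.

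Combining the three steps,
$$\mathcal R(Y)-E[Y]=\mathcal D(Y)\ge\mathcal D(Z)=\mathcal R(Z)\ge c=E[GY]-E[Y].\qquad\square$$

**Corollary 1.** *For every $(X,Y,\mathcal F)$ and every $\mathcal R$ satisfying the assumptions of Theorem 2, the optimal value of $P_{\rho_{p+1}}$ is no larger than that of $P_{\mathcal R}$.*

**Proof.** The feasible set of the first problem contains that of the second. $\square$

Theorems 1 and 2 continue a familiar pattern. Regression under a superquantile constraint has the slopes of quantile regression, and the superquantile is the least law-invariant coherent measure of risk with the Fatou property that dominates the quantile (Delbaen, 2002). One step up, this role is played by $\rho_2$.

No mixed superquantile $\int\varphi(u)q_u\,du$ with $\varphi\in L^2(0,1)$ can take its place, including the risk measure $\bar{\mathcal D}_\beta+E$ of superquantile regression. On the indicator of an event $A$ of probability $\epsilon$, such a measure is $o(\sqrt\epsilon)$. In contrast, taking $G$ affine in $1_A$ in (2) gives $\rho_2(1_A)\ge\sqrt{\alpha\epsilon(1-\epsilon)/(1-\alpha)}$ for small $\epsilon$.

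## 4. Safety margins for general measures of error

From here on $p=1$, and the statistic need not coincide with the risk. We call
$$\min\mathcal S(Y)-\bar q_\alpha(Y)$$
the *safety margin* at $Y$. Taking $X$ constant shows that it is nonnegative for a conservative error.

### 4.1. No margin at a reference distribution

For $\theta\in(0,1)$, define the finite regular measure of error
$$\mathcal E_\theta(Z):=E\big[(Z-\theta E[Z])_+^2\big]+(1-\alpha)\theta(1-\theta)E[Z]^2 .$$

**Theorem 3** (Tuned conservative regression).

*(a) The error $\mathcal E_\theta$ is conservative for every $\theta\in(0,1)$.*

*(b) Let $Y=g(X)+\xi$, where $g\in\mathcal F$, $\xi$ is independent of $X$, and $E[\xi]<q_\alpha(\xi)<\bar q_\alpha(\xi)$. If*
$$\theta=\frac{\bar q_\alpha(\xi)-q_\alpha(\xi)}{\bar q_\alpha(\xi)-E[\xi]},$$
*then the conditional superquantile $g+\bar q_\alpha(\xi)$ is a regression function.*

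*(c) Let $X$ take finitely many values, let $\mathcal F$ consist of all functions, and let $f$ be a regression function. If $f'$ is any function with $\bar q_\alpha^W(Z_{f'})\le0$ for all weights $W$, then*
$$E[f(X)-Y]\le\frac{E[f'(X)-Y]}{\min\{\alpha\theta,\,1-\alpha\theta\}}.$$
*For $\alpha>1/2$ and $\theta=1/(2\alpha)$, the factor is $2$.*

**Proof.** For $f\in\mathcal F$, put $t=\theta E[Z_f]$ and $V=(Z_f-t)_+$. Half the derivative of $\mathcal E_\theta$ at $Z_f$ in a direction $W$ is
$$E[WV]+\big((1-\alpha)(1-\theta)t-\theta E[V]\big)E[W].\tag{7}$$

(a) At a regression function, (7) vanishes for every weight. The weight $1$ gives $E[V]=-(1-\alpha)t$, so $t\le0$. Every weight then satisfies $E[WV]=(1-\alpha)|t|$, which is (6).

(b) For $f=g+\bar q_\alpha(\xi)$, we have $t=q_\alpha(\xi)-\bar q_\alpha(\xi)$ and $V=(\xi-q_\alpha(\xi))_+$. Thus $V$ is independent of $X$ and has mean $-(1-\alpha)t$. Hence (7) vanishes in every direction $w(X)$, and $f$ is optimal by convexity.

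(c) Let $\mu=E[f(X)-Y]$ and $\mu'=E[f'(X)-Y]$. By the proof of (a), $|t|=\theta\mu$ and $E[V|X]=(1-\alpha)|t|$.

The weights form a simplex, and the objective in (1) is linear in the weight and convex and coercive in the threshold. The minimax theorem therefore gives a $t'\le0$ with $E[(Z_{f'}-t')_+|X]\le(1-\alpha)|t'|$. It follows that
$$\mu'=E[(t'-Z_{f'})_+]-E[(Z_{f'}-t')_+]+|t'|\ \ge\ E[(t'-Z_{f'})_+]+\alpha|t'| .$$
If $|t'|\ge|t|$, then $\mu'\ge\alpha\theta\mu$. Otherwise, comparing the conditional expected excesses shows that $f'+t'>f+t$ at every value of $X$. In that case,
$$\mu'\ge E[(t-Z_f)_+]=t+\mu+E[V]=(1-\alpha\theta)\mu.\qquad\square$$

The last step is the cost-balancing argument familiar from rent-or-buy problems.

### 4.2. A margin that does not involve the tail

Theorem 3 removes the margin for one shape of noise. We next seek a margin that holds for all distributions and is unaffected by the upper tail, where knowledge is usually poorest. Define
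$$m_\alpha(Z):=q_\alpha(Z)-\underline q_\alpha(Z),\qquad\Delta(Z):=\bar q_\alpha(Z)-\underline q_\alpha(Z),$$
and let $q_\alpha^+=\lim_{u\downarrow\alpha}q_u$.

We view functions on $(0,1)$ as random variables under Lebesgue measure, and write $q(Z)$ for the quantile function of $Z$. With $\iota=1_{(\alpha,1)}$, put
$$r_Z:=\big(q(Z)-\underline q_\alpha(Z)\big)\iota,\qquad\mathcal D^*(Z):=\sigma(r_Z).$$
Thus $\mathcal D^*(Z)$ is the standard deviation of $Z$ after its lowest fraction $\alpha$ has been replaced by its mean. It is a centered, one-sided relative of the dual of the $k$-support norm (Argyriou, Foygel, & Srebro, 2012).

To obtain a matching error, let
$$v_\beta:=1_{(\beta,1)}-\iota+(\alpha-\beta)\frac{\iota-(1-\alpha)}{\alpha(1-\alpha)},\qquad\beta\in(0,1).$$
Let $\mathcal K$ consist of the *nondecreasing* functions of the form $r-\int r+\epsilon v_\beta$, where $\epsilon\in[0,1]$, $\beta\in(0,1)$, $\sigma(r)\le1$, and $r=0$ on $(0,\alpha]$. Define
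$$\mathcal E^*(Z):=\sup_{\varphi\in\mathcal K}\int_0^1\varphi(u)q_u(Z)\,du .$$

**Theorem 4** (Tail-free margin). *The functional $\mathcal E^*$ is a finite, positively homogeneous, law-invariant regular measure of error on $\mathcal L^2$. It is conservative, its deviation is $\mathcal D^*$, and its statistic is*
$$\mathcal S^*(Z)=\big[q_\alpha(Z)+\Delta(Z),\ q^+_\alpha(Z)+\Delta(Z)\big].$$
*In particular, its safety margin is $m_\alpha$.*

**Proof.** The set $\mathcal K$ is bounded in $L^2(0,1)$. By (3), $\mathcal E^*$ is therefore finite, continuous, convex, and positively homogeneous.

The function $q(Z)-\underline q_\alpha(Z)-r_Z$ has mean zero and vanishes on $(\alpha,1)$. Hence, for $r$ vanishing on $(0,\alpha]$,
$$\operatorname{cov}(r,q(Z))=\operatorname{cov}(r,r_Z)\le\sigma(r)\mathcal D^*(Z).\tag{8}$$
Moreover, with an oriented integral,
$$I_\beta:=\int_0^1v_\beta(u)q_u(Z)\,du=\int_\beta^\alpha\big(q_u(Z)+\Delta(Z)\big)\,du .$$
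Thus $I_\beta\le0$ for all $\beta$ exactly when $0$ lies in the interval $\mathcal S^*(Z)$.

*Deviation and statistic.* The function $r_Z$ is nondecreasing, and it is constant only if $Z$ is. Let $r_0=r_Z/\mathcal D^*(Z)$ for nonconstant $Z$, and $r_0=\iota/\sigma(\iota)$ otherwise. If $0\in\mathcal S^*(Z)$, then (8) gives $\mathcal E^*(Z)=\mathcal D^*(Z)$, attained at $r=r_0$ and $\epsilon=0$.

If $0\notin\mathcal S^*(Z)$, choose $\beta$ with $I_\beta>0$, and choose $K\ge0$ such that $v_\beta+K\iota$ is nondecreasing. Put $n_\epsilon=\sigma(r_0+\epsilon K\iota)$ and $r=(r_0+\epsilon K\iota)/n_\epsilon$. For small $\epsilon>0$, the function $r-\int r+(\epsilon/n_\epsilon)v_\beta$ belongs to $\mathcal K$. Since $n_\epsilon\to1$ and $\operatorname{cov}(r,r_0)=1-O(\epsilon^2)$, a sufficiently small $\epsilon$ gives
$$\mathcal E^*(Z)\ge\mathcal D^*(Z)\big(1-O(\epsilon^2)\big)+\epsilon I_\beta/n_\epsilon>\mathcal D^*(Z).$$
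Applying both cases to $Z-C$ identifies the deviation and the statistic. The two cases also show that $\mathcal E^*(Z)>0$ for $Z\ne0$.

*Conservativeness.* Let $f$ be a regression function, $Z=Z_f$, and $t=q_\alpha(Z)$. By (5), $t\le-\Delta(Z)\le0$. For a weight $W$ and $\tau>0$, put $Z_\tau=Z-\tau W$. Choose a uniform $U$ with $Z_\tau=q_U(Z_\tau)$, and let $V=r_{Z_\tau}(U)$. By (3), (8), and optimality,
$$\operatorname{cov}(V,Z)\le\mathcal D^*(Z_\tau)\mathcal D^*(Z)\le\mathcal D^*(Z_\tau)^2=\operatorname{cov}(V,Z_\tau).$$
Hence $\operatorname{cov}(V,W)\le0$. Also, $V\ge(Z_\tau-q_\alpha(Z_\tau))_+\ge(Z_\tau-t)_+$, because $Z_\tau\le Z$. Therefore
$$E[W(Z_\tau-t)_+]\le E[WV]\le E[V]=(1-\alpha)\Delta(Z_\tau).$$
Letting $\tau\downarrow0$ and using $\Delta(Z)\le|t|$ yields (6). $\square$

### 4.3. Sharpness of the margin

Conservativeness forces a deviation to increase in certain directions. We show that, with a smaller margin, these directions form a cycle. The reasoning is in the spirit of revealed preference theory.

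**Lemma 2.** *Let $\mathcal E$ be a finite regular measure of error on $\mathcal L^2$ that is conservative on two groups. Let $Z$ be nonconstant with finitely many values. Then there is a $Q\in\partial\mathcal D(Z)$ with $E[Q]=0$ such that, for every density $H$ that is a function of $Z$,*
$$\bar q^H_\alpha(Z)>\min\mathcal S(Z)\quad\Longrightarrow\quad E[QH]>0.$$
*In that case, $\mathcal D(Z+\tau H)>\mathcal D(Z)$ for all $\tau>0$.*

**Proof.** Being finite, closed, and convex, $\mathcal E$ is continuous. So is the convex functional $\mathcal D$, since $0\le\mathcal D\le\mathcal E$. Take $Q_0\in\partial\mathcal D(Z)$ and $Q=E[Q_0|Z]$. By (4), every $Z'$ satisfies
$$\mathcal D(Z')\ge\mathcal D(E[Z'|Z])\ge\mathcal D(Z)+E[Q(Z'-Z)].$$
Thus $Q\in\partial\mathcal D(Z)$. We draw three conclusions from this inequality.

- Adding constants to $Z$ shows that $E[Q]=0$.
- Taking $Z'=0$ shows that $Q\ne0$.
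- Exchanging two values of $Z$ on events of equal probability leaves $\mathcal D$ unchanged, which shows that $Q$ is a nondecreasing function of $Z$.

It follows that $Q>0$ where $Z$ is largest.

Suppose that $E[QH]\le0$. Mixing $H$ with the normalized indicator of $\{Z=\max Z\}$ gives a density $H'$ with $E[QH']=0$ and $\bar q_\alpha^{H'}(Z)\ge\bar q_\alpha^H(Z)$. For small $\gamma>0$, choose a binary $X$ with $\operatorname{Prob}(X=1|Z)=\gamma H'$. Then $E[Qf(X)]=0$ for all $f$, so the constant $\min\mathcal S(Z)$ is a regression function of $Z$ on $X$. Conservativeness gives $\bar q_\alpha^H(Z)\le\min\mathcal S(Z)$, which proves the implication. The last claim follows from the subgradient inequality. $\square$

**Theorem 5** (Sharpness). *Let $\mathcal E$ be a finite, law-invariant regular measure of error on $\mathcal L^2$ that is conservative on two groups. For every $\delta\in[0,1)$, there is a $Y$ with at most four values such that*
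$$\min\mathcal S(Y)>\bar q_\alpha(Y)+\delta\,m_\alpha(Y).$$

**Proof.** Suppose that no such $Y$ exists. For a partition $B,T_1,T_2$ into events of positive probability, consider the cone
$$\mathcal C=\{x_11_{T_1}+x_21_{T_2}\mid 0<x_1<x_2\}.$$

*Step 1: if $\operatorname{Prob}(B)\ge\alpha$, $Z,Z'\in\mathcal C$, and $\sigma(Z')<\sigma(Z)$, then $\mathcal D(Z')\le\mathcal D(Z)$.*

First let $\operatorname{Prob}(B)>\alpha$. Every $Z\in\mathcal C$ has $m_\alpha(Z)=0$, so $\min\mathcal S(Z)\le E[Z]/(1-\alpha)$. Let $V$ be a function of $Z$ with $\operatorname{cov}(V,Z)>0$. For small $\gamma>0$, the density $H=1+\gamma(V-E[V])$ assigns probability at least $\alpha$ to $B$. Thus
$$\bar q_\alpha^H(Z)=E[HZ]/(1-\alpha)>\min\mathcal S(Z),$$
and Lemma 2 gives $E[QV]>0$.

Consequently, along any smooth path in $\mathcal C$ on which $\sigma$ has a positive derivative, $\mathcal D$ is continuous with a positive lower right derivative, and so it increases. Such a path from $Z'$ to $Z$ is obtained by rescaling the points of the segment between them so that $\sigma$ grows linearly.

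If $\operatorname{Prob}(B)=\alpha$, we move a vanishing part of $T_1$ into $B$ and use the continuity of $\mathcal D$.

*Step 2: a four-point family.* Let $\eta=(1-\delta)/4$. Take $\operatorname{Prob}(B)=\alpha$, $\operatorname{Prob}(T_2)=\eta(1-\alpha)$, and $B_0\subset B$ with $\operatorname{Prob}(B_0)=\alpha^2$. For $0<x_1<x_2$, put
$$Y_x=-1_{B_0}+x_11_{T_1}+x_21_{T_2},\qquad b=(1-\eta)x_1+\eta x_2.$$
Then $\bar q_\alpha(Y_x)=b$, $m_\alpha(Y_x)=\alpha$, and $E[Y_x]=(1-\alpha)b-\alpha^2$. By our supposition,
$$\min\mathcal S(Y_x)\le b+\delta\alpha.\tag{9}$$
Set
$$M=\max\{\alpha^{-2},\,1/\operatorname{Prob}(T_2)\},\qquad c=\alpha(1-\alpha)\eta,\qquad\tau=c/M^2,$$
and choose an integer $N$ with $N\tau c>5+4M^2$. Then choose $L$ so large that every $x$ within $N\tau M$ of $x^0=(\eta L,L)$, in the maximum norm, satisfies
$$0<x_1<x_2,\qquad b+2<2\eta x_2.\tag{10}$$
This is possible because $b/x_2\to\eta(2-\eta)<2\eta$ uniformly on these boxes as $L\to\infty$.

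Let $Z\in\mathcal C$ be obtained from $Y_{x^0}$ by averaging over $B$ and adding $\alpha$. By (4) and the variance decomposition,
$$\mathcal D(Z)\le\mathcal D(Y_{x^0}),\qquad\sigma^2(Y_{x^0})\le\sigma^2(Z)+1.\tag{11}$$

*Step 3: moves that raise $\mathcal D$ and lower the variance.* For $x$ satisfying (10), let
$$H=(1-\lambda)\frac{1_B}{\alpha}+\lambda\frac{1_{T_2}}{\operatorname{Prob}(T_2)},\qquad\lambda=(1-\alpha)\frac{b+(\delta+\eta)\alpha}{x_2}<2\eta(1-\alpha).$$
Under $H$, the variable $Y_x$ equals $-1$ with probability at most $\alpha$, equals $x_2$ with probability $\lambda<1-\alpha$, and is otherwise zero. Hence
$$\bar q_\alpha^H(Y_x)=\lambda x_2/(1-\alpha)=b+(\delta+\eta)\alpha.$$
By (9) and Lemma 2, $\mathcal D(Y_x+\tau H)>\mathcal D(Y_x)$. On the other hand,
$$\operatorname{cov}(H,Y_x)=\lambda x_2-(1-\lambda)\alpha-E[Y_x]=\alpha\big((1-\alpha)(\delta+\eta-1)+\lambda\big)\le-c.$$
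Since $0\le H\le M$,
$$\sigma^2(Y_x+\tau H)\le\sigma^2(Y_x)-2\tau c+\tau^2M^2=\sigma^2(Y_x)-\tau c.$$
Up to an additive constant, $Y_x+\tau H$ equals $Y_{x'}$ for some $x'$ within $\tau M$ of $x$. We can therefore make $N$ such moves from $x^0$ while retaining (10). Let $x$ now denote the point reached.

*Step 4: return to the cone.* Let
$$H=(1-\lambda)\frac{1_{B_0}}{\alpha^2}+\lambda\frac{1_{T_2}}{\operatorname{Prob}(T_2)},\qquad\lambda=(1-\alpha)\frac{b+2}{x_2+1}<\frac{1-\alpha}2.$$
Direct calculation gives $\bar q_\alpha^H(Y_x)=b+1$ and $\operatorname{cov}(H,Y_x)=(1-\alpha)^2$. With $\tau'=\alpha^2/(1-\lambda)\le2$, the variable $Z'=Y_x+\tau'H$ vanishes on $B$ and lies in $\mathcal C$.

By (9), Lemma 2, Step 3, and (11), we have $\mathcal D(Z')>\mathcal D(Z)$. However,
$$\sigma^2(Z')\le\sigma^2(Y_x)+4+4M^2\le\sigma^2(Z)+5+4M^2-N\tau c<\sigma^2(Z).$$
This contradicts Step 1. $\square$

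Theorems 4 and 5 show that the best coefficient of $m_\alpha$ is exactly one. In particular, no finite, law-invariant regular measure of error with the superquantile as its statistic is conservative.

## 5. Computational methods and examples

For $\nu$ observations and a finite basis, $P_{\rho_2}$ reduces to the second-order cone program
$$\min_{g\in\mathcal F}\ E[g(X)]+(1-\alpha)^{-1/2}\|(Y-g(X))_+\|_2,$$
followed by setting $f=g+(1-\alpha)^{-1/2}\|(Y-g(X))_+\|_2$. Regression with $\mathcal E_\theta$ is a convex quadratic program. Both need $O(\nu)$ auxiliary variables. By (5), regression with $\mathcal E^*$ requires only the convex minimization of $\mathcal D^*$ and an intercept from $\mathcal S^*$.

### 5.1. Example 1: size of the margins

For a standard normal loss and $\alpha=0.9$, we have $\bar q_\alpha\approx1.755$ and $\rho_2\approx1.867$. The error $\mathcal E_\theta$ has no margin at $\theta\approx0.270$, while $m_\alpha\approx1.477$.

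The comparison changes for a nonnegative loss that is zero with probability at least $\alpha$. There $\mathcal E^*$ has no margin, whatever the tail, whereas $\rho_2/\bar q_\alpha$ can be arbitrarily large.

### 5.2. Example 2: heteroscedastic noise

Let $Y=X\xi$, where $X$ is uniform on $\{1,2\}$ and $\xi$ is an independent unit exponential, and let $\alpha=0.9$. Equality in (6) gives
$$f(x)=x\log(10x/|t|)+|t|.$$
For $\rho_2$, the threshold satisfies $|t|=2E[X]=3$. For $\mathcal E_\theta$ tuned to exponential noise, $\theta=1/\log10$, and the equation $|t|=\theta E[f(X)-Y]$ gives $|t|\approx1.537$.

| | $x=1$ | $x=2$ |
|---|---|---|
| $\bar q_{0.9}(Y(x))$ | 3.303 | 6.605 |
| Regression with $\rho_2$ | 4.204 | 6.794 |
| Regression with $\mathcal E_\theta$ | 3.410 | 6.669 |

## 6. Conclusions

A single convex error minimization can bound superquantiles from above under all reweightings in the regression class, and pointwise when the class is unrestricted. Among law-invariant regular risk constraints, $\rho_2$ is the least demanding one that does so, and $\rho_{p+1}$ plays the same role for $\rho_p$. Among finite, law-invariant regular measures of error, the margin $q_\alpha-\underline q_\alpha$ is attainable and no smaller multiple of it is. We have not determined whether the factor in Theorem 3(c) can be improved by another measure of error, nor have we studied sampling error.
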